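\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\fe}{\mathrel{{*}{=}}}
\newcommand{\T}{\intercal}
\newcommand{\MUL}{\textnormal{\textbf{MUL}}}
\newcommand{\ADD}{\textnormal{\textbf{ADD}}}
\newcommand{\SCA}{\textnormal{\textbf{SCA}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{In-place accumulation of bilinear formulae: a short proof of optimality}
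\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns bilinear programs that accumulate their result in-place:
they use no temporary variable, add each product to a single variable, and
restore their inputs.
Dumas and Grenet showed that any bilinear formula can be run in this way, and
that $25$ additions are then required for $C\pe AB$ on $2\times2$ matrices with
$7$ multiplications.
Their lower bound relies on the classification of all algorithms with $7$
multiplications, on several other published results and on two case analyses.
We first restate their construction as a conjugation, and then give a short
proof of the lower bound, over any field, that uses no outside result.
For this, we count connected components.
With only $7$ multiplications, the $12$ entries of $A$, $B$ and $C$ have to be
linked into at most $3$ groups. This takes $9$ additions, and separating them
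again takes $9$ more. The products account for the last $7$.
\end{abstract}

\section{Introduction}

Fast multiplication algorithms, such as that of Strassen~\cite{Strassen}, save
products by forming linear combinations, and these have to be stored somewhere.
For an accumulation $C\pe AB$, the output offers no free space, and the
schedules of~\cite{BDPZ} keep two temporary blocks per recursive level.
Dumas and Grenet~\cite{DG} removed all temporaries by letting the algorithm
alter its inputs and then restore them.
They prove that every bilinear formula has such an in-place version, at an
explicit cost~\cite[Theorem~3]{DG}.
For $2\times2$ matrices they reach $7$ multiplications and $25$ additions, and
they prove that no in-place bilinear algorithm with $7$ multiplications uses
fewer additions~\cite[Theorem~9]{DG}.

We here prove both theorems again.
The first one already has a short proof, of which ours is only a reformulation.
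The real simplification is for the second one, whose only proof known to us is
that of~\cite{DG}.
That proof uses de~Groote's classification of the algorithms with $7$
multiplications~\cite{deGroote}, two lemmas of Bshouty~\cite{Bshouty},
Winograd's rank bound~\cite{Winograd}, duality~\cite{HM} and the transposition
principle~\cite{KKB}.
It also needs one case analysis on the columns of the classified algorithms,
and another on programs of five operations.
We replace all of this by two elementary facts: an in-place program pays two
additions for each link that it creates between its variables
(Lemma~\ref{lem:join}), and a formula in which the entries of a matrix are not
all linked needs $8$ multiplications (Proposition~\ref{prop:connected}).
The argument treats inputs and outputs together, so that it also covers programs
that add entries of one matrix to those of another.

Both tools come from earlier work.
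Counting joins and cuts is the classical way to show that a transitive
factorization of the identity of $\mathfrak{S}_N$ has at least $2(N-1)$
transpositions, see~\cite{Hurwitz,GJ}.
Over $\F_2$, Bu, Fan and Joo~\cite[Lemmas~3.4 and~3.6]{BFJ} count the gates of a
CNOT circuit that link or cut components, and Cao et
al.~\cite[Lemma~2.2]{Cao} follow the components formed by all the linear forms
produced so far.
Lemma~\ref{lem:join} combines these two ideas over an arbitrary field.
The rank bounds of Lemmas~\ref{lem:cells} and~\ref{lem:subspace} are standard
applications of the substitution method~\cite{Pan,HK}, and we do not claim them
as new; see~\cite[\S2]{Wang} for the case of $\F_2$.
Our contribution is the reduction of the theorem to these two arguments.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:generic} gives the upper bound and a lower bound for an
arbitrary bilinear formula.
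Section~\ref{sec:strassen} deduces the bound of $25$ additions, and then extends
it to alternate bases.

\section{Computational model}\label{sec:model}

Let $\F$ be any field.
The memory is a vector $x=(a,b,c)\in\F^m\times\F^n\times\F^s$ of $N=m+n+s$
variables, and $e_1,\dots,e_N$ is the standard basis of $\F^N$.
As in~\cite{DG}, an \emph{elementary operation} is a swap of two variables, a
scaling $x_i\fe\lambda$, or an addition $x_i\pe\lambda x_j$ with $i\ne j$ and
$\lambda\neq0$.
A \emph{product} is an instruction $x_k\pe\lambda x_ix_j$.
Here $\lambda$ always denotes a constant.
An addition counts for one \ADD, and a product for one \MUL{} and one \ADD.
Each multiplication or division by a constant other than $\pm1$ counts for one
\SCA.

An \emph{in-place bilinear program} for a bilinear map
$\varphi:\F^m\times\F^n\to\F^s$ is a fixed sequence of elementary operations and
of $t$ products such that, for all initial values $(a,b,c)$:
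\begin{enumerate}
\item[(i)] the final memory is $(a,b,c+\varphi(a,b))$;
\item[(ii)] the operands of the $\ell$-th product hold $\alpha_\ell a$ and
  $\beta_\ell b$, for some fixed row vectors $\alpha_\ell$ and $\beta_\ell$.
\end{enumerate}
The lower bound of~\cite{DG} concerns the programs of this kind in which no
elementary operation mixes two of the arrays $a$, $b$, $c$.
We do not need this restriction.
There as here, a product is accumulated into one variable and is not stored
elsewhere. Remark~\ref{rk:temp} shows that the bound would otherwise be false.

We let $x_{k_\ell}$ be the variable that receives the $\ell$-th product, and
$M_\ell$ be the $N\times N$ matrix of all the elementary operations that precede
this product.
If the elementary operations of the whole sequence compose to the identity, then
those that follow the $\ell$-th product have matrix $M_\ell^{-1}$.
By linearity, if that product adds the value $r_\ell$ to $x_{k_\ell}$, the
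sequence then computes
\begin{equation}\label{eq:net}
  x\;\gets\;x+\sum_{\ell=1}^t r_\ell\,M_\ell^{-1}e_{k_\ell}.
\end{equation}
Thus the operands of a product are read in the rows of $M_\ell$, and its
destination in a column of $M_\ell^{-1}$.

\begin{lemma}\label{lem:read}
In an in-place bilinear program for $\varphi$, the elementary operations compose
to the identity, and $(\alpha_\ell,0,0)$ and $(0,\beta_\ell,0)$ are rows of
$M_\ell$. Moreover,
\begin{equation}\label{eq:formula}
  \varphi(a,b)=\sum_{\ell=1}^t(\alpha_\ell a)(\beta_\ell b)\,\mu_\ell,
\end{equation}
where $\mu_\ell\in\F^s$ is a constant multiple of the $c$-part of
$M_\ell^{-1}e_{k_\ell}$.
\end{lemma}
\begin{proof}
On the inputs with $a=0$ or $b=0$, all the products vanish, and so does
$\varphi$. These inputs span $\F^N$.
The first two claims thus follow from~(i) and~(ii).
The last one is the $c$-part of Eq.~\eqref{eq:net}.
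\end{proof}

We say that the program \emph{implements} the formula $(\alpha,\beta,\mu)$,
where $\alpha$ and $\beta$ have rows $\alpha_\ell$ and $\beta_\ell$, and $\mu$
has columns $\mu_\ell$.

\section{In-place accumulation of a bilinear formula}\label{sec:generic}

\subsection{Upper bound by conjugation}

To implement a given formula, it is enough to choose each $M_\ell$ with the
right two rows and the right inverse column.
Write $\#v$ for the number of non-zero entries of a vector or matrix $v$, and
$\sharp v$ for the number of its entries outside $\{0,1,-1\}$.
For a non-zero vector $v$, choose a \emph{pivot} $i$ with $v_i\ne0$, and let
$E_v$ be the identity matrix with its $i$-th row replaced by $v$.
This matrix is applied by $x_i\fe v_i$, followed by $x_i\pe v_jx_j$ for each
other $j$ with $v_j\neq0$.
That costs $\#v-1$ \ADD{} and $\sharp v$ \SCA.
Inverting or transposing these operations gives the same cost for $E_v^{-1}$,
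$E_v^{\T}$ and $E_v^{-\T}$.
Algorithm~\ref{alg:conj} is then \cite[Algorithm~2]{DG} in matrix form.

\begin{algorithm}[htbp]
\caption{In-place accumulation by conjugation.}\label{alg:conj}
\begin{algorithmic}[1]
\Require $x=(a,b,c)$; constant matrices $\alpha$, $\beta$, $\mu$ with all
  $\alpha_\ell$, $\beta_\ell$, $\mu_\ell$ non-zero.
\Ensure $c\pe\sum_\ell(\alpha_\ell a)(\beta_\ell b)\mu_\ell$.
\For{$\ell=1$ \textbf{to} $t$}
  \State Let $i$, $j$, $k$ be the pivots of $\alpha_\ell$, $\beta_\ell$,
    $\mu_\ell$, and
    $M_\ell=\diag(E_{\alpha_\ell},E_{\beta_\ell},E_{\mu_\ell}^{-\T})$;
  \State $x\gets M_\ell x$;\quad $c_k\pe a_ib_j$;\quad $x\gets M_\ell^{-1}x$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3]{DG}}]\label{thm:upper}
If all the $\alpha_\ell$, $\beta_\ell$, $\mu_\ell$ are non-zero,
Algorithm~\ref{alg:conj} is an in-place bilinear program for the map of
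Eq.~\eqref{eq:formula}. It uses $t$ \MUL,
$2(\#\alpha+\#\beta+\#\mu)-5t$ \ADD{} and
$2(\sharp\alpha+\sharp\beta+\sharp\mu)$ \SCA.
\end{theorem}
\begin{proof}
The operands in round $\ell$ are $\alpha_\ell a$ and $\beta_\ell b$, and the
$k$-th column of $E_{\mu_\ell}^{\T}$ is $\mu_\ell$.
By Eq.~\eqref{eq:net}, this round adds
$(\alpha_\ell a)(\beta_\ell b)\mu_\ell$ to $c$ and changes nothing else.
It costs one \MUL, $1+2(\#\alpha_\ell+\#\beta_\ell+\#\mu_\ell-3)$ \ADD{} and
$2(\sharp\alpha_\ell+\sharp\beta_\ell+\sharp\mu_\ell)$ \SCA.
Now sum over $\ell$.
\end{proof}

Eq.~\eqref{eq:net} does not depend on how $r_\ell$ is obtained.
Keeping only the last block of $M_\ell$, we can therefore replace the product by
any in-place accumulation into $c_k$ of a value that does not depend on $c$.
The cost is $2\#\mu-t$ \ADD{} and $2\sharp\mu$ \SCA, as
in~\cite[Theorem~5]{DG}.

\subsection{Lower bound by joins and cuts}

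For a matrix $M$, let $G(M)$ be the graph on its column indices in which two
indices are adjacent when some row is non-zero at both.
We denote by $\kappa(H)$ the number of connected components of a graph $H$, and
abbreviate $\kappa(G(M))$ to $\kappa(M)$.
Up to permutations of rows and columns, an invertible matrix $M$ is block
diagonal, with one square block per component of $G(M)$.
Its inverse is obtained block by block. Hence:
\begin{equation}\label{eq:local}
  \text{each row of $M$, and each column of $M^{-1}$, is supported in one
  component of $G(M)$.}
\end{equation}

The idea is that an addition can merge or split only one pair of components, and
that whatever has been merged must be split again before the end.

\begin{example}
In \cite[Algorithm~3]{DG}, the variable $a_{21}$ successively receives
$-a_{11}$, $+a_{22}$, $-a_{12}$, $+a_{12}$, $+a_{11}$, $-a_{22}$.
The number of components on the entries of $A$ takes the values
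$4,3,2,1,2,3,4$.
\end{example}

\begin{lemma}\label{lem:join}
Let $I=P_0,P_1,\dots,P_q=I$ be invertible $N\times N$ matrices, each obtained
from the previous one by an elementary operation on its rows.
Let $H$ be the union of the graphs $G(P_i)$.
Then at least $2(N-\kappa(H))$ of the operations are additions.
\end{lemma}
\begin{proof}
Swaps and scalings do not change the graph.
For an addition, let $K$ and $K'$ be the components that support the two rows
involved.
If $K=K'$, the new row is supported in $K$, so no two components become
connected.
If $K\neq K'$, the two supports are disjoint and nothing cancels, so the only
effect on the components is to merge $K$ and $K'$.
Call this second kind of addition a \emph{join}, and let $J$ be the number of
joins.

The number $\kappa(P_i)$ drops by one at each join, and drops nowhere else.
It never rises by more than one in a step, since an addition is undone by an
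addition.
As it starts and ends at $N$, at least $J$ additions make it rise.
There are thus at least $2J$ additions.

Now build $H$ by taking in the graphs $G(P_i)$ in order.
The partial union starts with $N$ components and always contains the current
graph.
So it loses at most one component at a join, and none at any other step.
Therefore $J\ge N-\kappa(H)$.
\end{proof}

\begin{theorem}\label{thm:lower}
An in-place bilinear program that implements a formula $(\alpha,\beta,\mu)$ with
$t$ products uses at least
\[
  t+2\bigl(m+n+s-\kappa(\alpha)-\kappa(\beta)-\kappa(\mu^{\T})\bigr)
\]
\ADD{} operations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:read}, we can apply Lemma~\ref{lem:join} to the partial
compositions $P_i$ of the elementary operations, which include all the $M_\ell$.
By Lemma~\ref{lem:read} and~\eqref{eq:local}, each $\alpha_\ell$, $\beta_\ell$
or $\mu_\ell$ is supported in one component of $H$.
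Thus each component of $G(\alpha)$, $G(\beta)$ or $G(\mu^{\T})$ lies in one
component of $H$.
Together they cover all $N$ variables, whence
$\kappa(H)\le\kappa(\alpha)+\kappa(\beta)+\kappa(\mu^{\T})$.
The products contribute $t$ more \ADD.
\end{proof}

\section{In-place matrix multiplication with 7 products}\label{sec:strassen}

\subsection{25 additions are necessary}\label{ssec:25}

We now take $m=n=s=4$ and $\varphi(A,B)=AB$, for $2\times2$ matrices.
It remains to show that the three graphs in Theorem~\ref{thm:lower} are
connected.
Multiplying Eq.~\eqref{eq:formula} by a third matrix $Z$ and taking the trace
gives
\begin{equation}\label{eq:trace}
  \tr(ABZ)=\sum_{\ell=1}^t\alpha_\ell(A)\,\beta_\ell(B)\,\gamma_\ell(Z),
\end{equation}
where the linear form $\gamma_\ell$ has the coefficients of $\mu_\ell$, with the
two off-diagonal positions exchanged.
The \emph{rank} of a trilinear form is the least number of terms in such a
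decomposition.
Let $B_j$ be the $j$-th row of $B$ and $Z_i$ be the $i$-th column of $Z$.
For a set of cells $S\subseteq\{1,2\}^2$, setting the other entries of $A$ to
zero turns $\tr(ABZ)$ into
\[
  T_S=\sum_{(i,j)\in S}a_{ij}\,B_jZ_i .
\]
We first show that, as soon as one cell is missing, each remaining cell costs
two multiplications.

\begin{lemma}\label{lem:cells}
If $|S|\le3$, then $T_S$ has rank at least $2|S|$.
\end{lemma}
\begin{proof}
We use induction, the case $S=\emptyset$ being trivial.
Since $S$ is not the whole grid, one of its cells $(i,j)$ is alone in its column
or in its row.
Suppose that it is alone in its column; otherwise use $Z_i$ in place of $B_j$
below.
Then $B_j$ occurs in $T_S$ only in the term $a_{ij}B_jZ_i$.

Take a decomposition of $T_S$ with $t$ terms.
No non-zero $B$ supported on row $j$ makes $T_S$ vanish identically, so two of
the forms $\beta_\ell$ have independent restrictions to that row.
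We can thus substitute for $B_j$ a linear function of the other row that cancels
these two forms.
Then set $a_{ij}=0$.
What is left is a decomposition of $T_{S\setminus\{(i,j)\}}$ with at most $t-2$
terms, so $t-2\geq2(|S|-1)$.
\end{proof}

\begin{proposition}\label{prop:connected}
Any formula for the product of $2\times2$ matrices with $t\le7$ satisfies
$\kappa(\alpha)=\kappa(\beta)=\kappa(\mu^{\T})=1$.
\end{proposition}
\begin{proof}
If $G(\alpha)$ is disconnected, the four cells split into non-empty sets $S$ and
$S'$ such that each $\alpha_\ell$ is supported in one of them.
In Eq.~\eqref{eq:trace}, the terms supported in $S$ then sum to $T_S$, and the
others to $T_{S'}$.
Lemma~\ref{lem:cells} gives $t\ge2|S|+2|S'|=8$, a contradiction.
Since $\tr(ABZ)=\tr(BZA)=\tr(ZAB)$, the same holds for the $\beta_\ell$ and the
$\gamma_\ell$.
\end{proof}

\begin{theorem}[{\cite[Theorem~9]{DG}}]\label{thm:25}
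Over any field, an in-place bilinear program that computes $C\pe AB$ for
$2\times2$ matrices with $7$ multiplications uses at least $25$ additions,
whatever its number of swaps and scalings.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} and Proposition~\ref{prop:connected} give at least
$7+2(12-3)=25$ additions.
\end{proof}

This completes the proof. The bound is attained by~\cite[Algorithm~3]{DG}.
The rest of this section is not needed for it.

\begin{remark}\label{rk:temp}
Theorem~\ref{thm:25} fails if a product may be kept in a spare variable and then
added to several outputs.
Indeed, a change of basis on the rows in Winograd's variant of Strassen's
formula gives
\[
\begin{aligned}
p_1&=a_{21}(b_{12}-b_{22}), &
p_2&=(a_{12}+a_{22})(b_{12}-b_{22}-b_{11}+b_{21}),\\
p_3&=(a_{12}+a_{21}+a_{22})(b_{12}-b_{22}-b_{11}), &
p_4&=(a_{11}+a_{12}+a_{21}+a_{22})(b_{12}-b_{11}),\\
p_5&=(a_{21}+a_{22})b_{22}, &
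p_6&=a_{11}b_{11},\qquad p_7=a_{12}b_{21},
\end{aligned}
\]
\[
AB=\begin{bmatrix}p_6+p_7&-p_3+p_4-p_5+p_6\\ p_1+p_2-p_3-p_7&p_1+p_5\end{bmatrix}.
\]
Add $a_{12},a_{21},a_{11},-a_{11},-a_{12},-a_{21}$ in turn to $a_{22}$, and
$-b_{22},-b_{11},b_{21},-b_{21},b_{22},b_{11}$ in turn to $b_{12}$.
This provides the factors of $p_1,\dots,p_7$ in order, and restores $A$ and $B$.
With the $12$ additions to $C$, the total is $24$.
In a recursive use, however, the spare variable is a whole block, and the
algorithm is no longer in-place.
\end{remark}

\subsection{Alternate bases}

Karstadt and Schwartz~\cite{KS} save additions by storing the matrices in other
bases of $\F^{2\times2}$.
It is stated in~\cite{DG}, without a detailed proof, that this does not help
in-place.
To prove it, we only need a version of Lemma~\ref{lem:cells} for arbitrary
subspaces.
We call the substitution made in that lemma \emph{eliminating} $B_j$.
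It removes two terms, and it is possible whenever no non-zero $B$ supported on
row $j$ makes the form vanish identically.
The same goes for $Z_i$.

\begin{lemma}\label{lem:subspace}
If $A$ is restricted to a subspace $V\subset\F^{2\times2}$ of dimension
$d\in\{1,2,3\}$, then $\tr(ABZ)$ has rank at least $2d$.
\end{lemma}
\begin{proof}
Fixing $A$ leaves a bilinear form whose rank is twice that of $A$.
This settles $d=1$, and also $d=2$ if $V$ contains an invertible matrix.
In the other cases $V$ contains a matrix of rank one, since for $d=3$ it meets
the plane of matrices with a zero second row.
The trace is unchanged when $(A,B,Z)$ is replaced by $(PAQ,Q^{-1}B,ZP^{-1})$ or
by $(A^{\T},Z^{\T},B^{\T})$.
We may thus assume that $V$ contains $U=\diag(1,0)$, and we may transpose $V$.

If $d=2$, up to transposition some matrix of $V$ has a non-zero second column,
so we can eliminate $B_2$.
Setting $A=U$ then leaves $B_1Z_1$, which needs two more terms.

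If $d=3$, then $V$ contains a non-zero $A'$ with zero diagonal, and up to
transposition $a'_{21}\neq0$.
By dimension, some matrix of $V$ has a non-zero second column, so we can
eliminate $B_2$.
At $A=A'$ and $Z_1=0$ the resulting form is $a'_{21}B_1Z_2$, so we can eliminate
$Z_2$ as well.
Setting $A=U$ again leaves $B_1Z_1$, for a total of at least $2+2+2$ terms.
\end{proof}

\begin{corollary}
Let $A$, $B$ and $C$ be stored in any three bases of $\F^{2\times2}$.
An in-place bilinear program for $C\pe AB$ with at most $7$ multiplications uses
exactly $7$ of them, and at least $25$ additions.
\end{corollary}
\begin{proof}
Restricting $A$ to the kernel of a non-zero $\alpha_\ell$ gives $t-1\ge6$.
If $G(\alpha)$ were disconnected, each $\alpha_\ell$ would vanish on one of two
fixed complementary proper subspaces, and Lemma~\ref{lem:subspace} would give
$t\ge8$.
The same holds for $\beta$, and for $\mu^{\T}$ once $Z$ is written in the basis
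dual to that of $C$ for the pairing $\tr(CZ)$.
Theorem~\ref{thm:lower} concludes.
\end{proof}

\section{Conclusion}

An in-place bilinear program is a closed walk among invertible matrices, whose
rows supply the operands and whose inverse columns distribute the products.
Returning to the identity after each product gives the generic algorithm
of~\cite{DG}.
Counting components along the walk gives a lower bound for any formula.
For $2\times2$ matrices and $7$ multiplications this bound is tight, and the
only property of matrix multiplication that it uses is
Lemma~\ref{lem:cells}.

\end{document}
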